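# Melting a Nematic from Its Boundary: Sharp Orders of Time and Cost in the Landau–de Gennes Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surowiec and Walker developed an optimal control theory for the gradient flow of the one-constant Landau–de Gennes (LdG) energy, and proposed to place defects through the state constraint $Q=0$ on a lower-dimensional set. We determine how much time and control effort this constraint can require when the correlation length $\varepsilon$ is small. We work in dimensions two and three, starting from a uniform nematic state of norm less than one. The controls depend on time, act on the whole boundary, and keep $|Q|\le1$. For a dense family of smooth arcs, the constraint forces the entire sample into the unstable isotropic state. We construct controls that reach this state exactly, in a time independent of $\varepsilon$, and prove a lower bound of the same order. If the anchoring strength $\eta$ is $O(1/\varepsilon)$, the least $H^1$ norm of such a control on a fixed, sufficiently long time interval is of order $1/(\eta\varepsilon^2)$. Our controls satisfy $|U|\le1$ once $\eta\varepsilon$ exceeds a constant. It follows that, on such intervals, the Lipschitz constant of the control-to-state map is exponential in $\varepsilon^{-2}$.

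## 1. Introduction

Defects govern much of the optical and mechanical response of a liquid crystal (LC), so one would like to steer them by acting on the walls of a device. In the LdG theory, the material is described by a tensor field $Q$, and a point where $Q=0$ is said to be *melted*. In the nematic phase the melted state is strongly unstable: perturbations grow at a rate of order $\varepsilon^{-2}$.

Surowiec and Walker [19] formulated an optimal control problem for the $L^2$-gradient flow of the LdG energy. They proved Lipschitz dependence on the controls, continuity of the state, existence of optimal controls, and first-order conditions. In [19, Remark 3.13] they propose prescribing defects by requiring $Q=0$ on a lower-dimensional manifold, and leave this constraint for future work. Their estimates do not track $\varepsilon$.

Our goal is to find the limits of this program as $\varepsilon\to0$. An arbitrarily small smooth perturbation of a target curve turns the constraint into $Q\equiv0$, so the decisive question is whether boundary control can melt the whole sample. The standard method for such problems gives control times exponential in a power of $1/\varepsilon$. We show that, for a uniform initial state and time-dependent control of the whole boundary, the true time is the diffusion time of the sample. For $\eta=O(1/\varepsilon)$ we also find the order of the control cost in the norm of [19]. The construction twists the director until the order disappears.

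Section 2 describes the model, states the results, and discusses related work. The lower bounds are proved in Section 3. Section 4 studies twisted equilibria, from which Section 5 builds the controls. We draw two consequences for optimal control in Section 6 and close with some remarks in Section 7.

## 2. Liquid Crystal Theory

This section recalls the setting of [19], with no distributed control. Our $\varepsilon,\eta,a,b,c$ are denoted there by $\eta_{\rm dw},\eta_\Gamma,a_2,a_3,a_4$.

**Notation.** Throughout, $d\in\{2,3\}$, and $\Omega\subset\mathbb R^d$ is a bounded, connected Lipschitz domain with boundary $\Gamma$. The space $\mathbf S_0$ of symmetric, traceless $d\times d$ tensors carries the Frobenius norm. A ball of radius $R$ is written $B_R$. Generic constants $C$ never depend on $\varepsilon$, $\eta$, or the small parameter $h$ of Section 5.

### 2.1. Landau–de Gennes model

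The bulk potential is
$$\psi(Q)=a_0-\tfrac a2|Q|^2-\tfrac b3\operatorname{tr}Q^3+\tfrac c4|Q|^4,\qquad a,b,c>0,$$
where $a_0>0$ is chosen so that $\min\psi=0$. Set $\beta=b/\sqrt6$ if $d=3$ and $\beta=0$ if $d=2$, so that $|b\operatorname{tr}Q^3|\le\beta|Q|^3$. Define $m_\pm>0$ by
$$a+\beta v-cv^2=c(m_+-v)(v+m_-).$$
The minimizers of $\psi$, or *ground states*, are
$$Q_*=m_+\sqrt{\tfrac d{d-1}}\,\big(n\otimes n-\tfrac1d\mathrm{Id}\big),\qquad |n|=1.$$
We always assume $m_+<1$. The experiments in [19] have $m_+\approx0.49$ and $m_+\approx0.57$.

With $\psi'$ denoting the gradient in $\mathbf S_0$, the state solves
$$Q_t-\Delta Q+\varepsilon^{-2}\psi'(Q)=0\quad\text{in }\Omega\times(0,t_f),\tag{2.1}$$
$$\partial_\nu Q+\eta Q=\eta U\quad\text{on }\Gamma\times(0,t_f),\qquad Q(0)=Q_0.\tag{2.2}$$
As in [19], $\psi$ is modified for $|Q|>1$ so that $\psi''$ is bounded. Each control in
$$\mathcal U:=H^1(0,t_f;L^2(\Gamma;\mathbf S_0))$$
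then has a unique weak state [19, Theorem 3.9].

### 2.2. Control problem

We call $U\in\mathcal U$ *physical* if its state satisfies $|Q|\le1$. It is a *melting control* if, in addition, $Q(t_f)\equiv0$. The admissible boundary controls of [19] are
$$\mathcal U_{\rm ad}=\{U\in\mathcal U:\ |U|\le1\}.$$
These are physical when $|Q_0|\le1$. To see this, replace $\psi'(Q)$ by $\psi'(Q/|Q|)$ for $|Q|>1$, test with $(|Q|-1)_+Q/|Q|$, and use $c>a+\beta$ and uniqueness.

Our main construction is the following.

**Theorem 2.1** (A melting trajectory). *There is $K=K(a,b,c,d)$ with the following property. For every ground state $Q_*$, every $R>0$, and every $\varepsilon\le R/K$, equation (2.1) has a smooth solution on $\overline B_R\times\mathbb R$ such that*
$$Q=Q_*\ \text{ for }t\le0,\qquad Q=0\ \text{ for }t\ge KR^2,$$
$$|Q|\le\frac{1+m_+}2,\qquad|\nabla Q|\le\frac K\varepsilon,\qquad|Q_t|+\varepsilon|\nabla Q_t|\le\frac K{\varepsilon R}.$$

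**Theorem 2.2** (Time and cost). *Suppose that $\Omega$ contains a ball of radius $R_0$ and lies in a ball of radius $R$. Let $Q_0=Q_*$, $\eta>0$, and $\varepsilon\le\min\{R_0,R/K\}$.*

*(i) If $t_f\ge KR^2$, there is a melting control with*
$$\|U\|_{\mathcal U}\le C\Big(\frac1\varepsilon+\frac1{\eta\varepsilon^2}\Big).$$
*It belongs to $\mathcal U_{\rm ad}$ if $\eta\varepsilon\ge\eta_*:=2K/(1-m_+)$.*

*(ii) Every melting control satisfies*
$$t_f\ge\frac{R_0^2}{K'},\qquad\|U\|_{\mathcal U}\ge\frac1{C\eta\varepsilon^2}-C.$$

*Here $K'$ depends only on $a,b,c,d$, while $C$ may also depend on $\Omega$, $R$, and $t_f$.*

Thus the minimal time stays between two positive constants as $\varepsilon\to0$. The two cost bounds have the same order whenever $\eta\varepsilon$ is bounded, which includes the fixed anchoring strength of [19]. Initial states with defects can also be melted, although we do not claim that the resulting time is sharp.

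**Theorem 2.3** (Other initial states). *Let $\overline\Omega\subset B_R$. Suppose $Q_0\in C^\infty(\mathbb R^d;\mathbf S_0)$ equals $Q_*$ outside $B_R$, with $|Q_0|\le m_+$ and $|\nabla Q_0|\le M_0/\varepsilon$. Set $E_0=\int(\frac12|\nabla Q_0|^2+\varepsilon^{-2}\psi(Q_0))$. For small $\varepsilon$ and every $\eta>0$, there is a melting control for $Q_0|_\Omega$ with*
$$t_f\le C\log\tfrac1\varepsilon\quad(d=3),\qquad t_f\le C\big(\log\tfrac1\varepsilon+E_0^2\big)\quad(d=2).$$
*It belongs to $\mathcal U_{\rm ad}$ if $\eta\varepsilon\ge C$. The constants depend on $a,b,c,R,M_0$.*

The closest earlier work concerns scalar equations. Coron and Trélat [2] steer along paths of steady states. The staircase method of Pighin and Zuazua [16] does so under constraints, and they also prove that minimal times are positive. Pouchol, Trélat, and Zuazua [17] and Ruiz-Balet and Zuazua [18] use this method to reach the unstable state of a bistable equation. The times in [18] are not uniform in the diffusivity, and the available cost estimates [4] justify only exponentially small steps. Moreover, the barriers found in [17, 18] rule out the scalar strategy in our three-dimensional problem (Remark 3.3). For linear systems see [10], and for recent work on Ginzburg–Landau and nematic flows see [21, 22]. We know of no earlier bound for the present problem that is even polynomial in $1/\varepsilon$.

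Several of our tools are borrowed. Solving a parabolic equation sideways in a Gevrey class is the method of Guo and Littman [7] and of Laurent and Rosier [9]. Our norms are of the type used by Wagschal [20], and the iteration with exponentially small remainder follows Neishtadt [13]. Slow modulations of wave trains are justified in [12] and, in Gevrey spaces, in [8]. Ghisi and Gobbino [6] showed for the Perona–Malik equation that a second space dimension helps classical solutions cross into backward diffusion. The new step is to follow an entire branch of twisted states by *exact* solutions at diffusive speed, through its instability threshold and down to zero amplitude.

## 3. A priori estimates and lower bounds

We first explain why a constraint on a curve leads to total melting.

**Proposition 3.1.** *Let $\chi:[0,1]\to\Omega$ be a regular real-analytic arc, and let $\chi'(0),n_2,\dots,n_d$ be a basis of $\mathbb R^d$. For small $\delta>0$, define the smooth arc*
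$$\chi_\delta(\tau)=\chi(\tau)+\delta\sum_{j=2}^d\exp(-\tau^{1-j})\,n_j.$$
*If the state of a physical control vanishes on $\chi_\delta$ at time $t_f>0$, then $Q(t_f)\equiv0$.*

*Proof.* On the range of $Q$ the nonlinearity is polynomial. Bounded solutions of such a parabolic system are real-analytic in $x$, in the interior and at positive times [5].

Use the analytic chart $y\mapsto\chi(y_1)+\delta\sum_{j\ge2}y_jn_j$, and take $d=3$. Suppose a component of $Q(t_f)$ has a nonzero Taylor series at $y=0$. Select its nonzero term $\alpha y_1^iy_2^jy_3^k$ by minimizing first $k$, then $j$, then $i$. Along $\chi_\delta$, the component equals $(\alpha+o(1))\tau^ie^{-j/\tau-k/\tau^2}$ as $\tau\to0$, which is a contradiction. Hence $Q(t_f)$ vanishes near $\chi(0)$, and therefore in $\Omega$. For $d=2$, omit $y_3$. ∎

These arcs are dense among regular smooth arcs. For example, $\chi$ may be any interior piece of the target curve in [19, Section 7.3].

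**Proposition 3.2.** *Let $Q_0=Q_*$, let $U$ be physical, and suppose $B_{R_0}\subset\Omega$ with $\varepsilon\le R_0$. Then*
$$\int_{B_{R_0/4}}\psi(Q(t_f))\le C(a,b,c,d)\,t_fR_0^{d-2},\tag{3.1}$$
$$\int_\Omega\psi(Q(t_f))\le C(\Omega,t_f)\,\eta\varepsilon^2\big(1+\|U\|_{\mathcal U}\big).\tag{3.2}$$

*Proof.* The state is smooth in the interior up to $t=0$. Write $e=\frac12|\nabla Q|^2+\varepsilon^{-2}\psi(Q)$, so that $e=0$ initially. Take standard cutoffs $\zeta\in C_c^\infty(B_{R_0/2})$ and $\xi\in C_c^\infty(B_{R_0})$, equal to one on $B_{R_0/4}$ and $B_{R_0/2}$, respectively.

Testing (2.1) with $\xi^2(Q-Q_*)$ and using $|Q|\le1$ gives
$$\int_0^{t_f}\!\!\int\xi^2|\nabla Q|^2\le Ct_fR_0^d\,(R_0^{-2}+\varepsilon^{-2}).$$
Testing with $\zeta^2Q_t$ gives
$$\frac d{dt}\int\zeta^2e=-\int\zeta^2|Q_t|^2-2\int\zeta\,Q_t:(\nabla\zeta\cdot\nabla Q)\le\int|\nabla\zeta|^2|\nabla Q|^2.$$
These two bounds imply (3.1).

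Next, set $\mathcal F=\int_\Omega e+\eta\int_\Gamma(\frac12|Q|^2-Q:U)$. Test the Galerkin equations of [19] with the time derivative of their solution and pass to the limit by weak lower semicontinuity. This yields
$$\mathcal F(t_f)\le\mathcal F(0)-\eta\int_0^{t_f}\!\!\int_\Gamma Q:U_t.$$
Since $|Q|\le1$ and $\mathcal U$ embeds in $C([0,t_f];L^2(\Gamma))$, we obtain (3.2). ∎

Because $\psi(0)=a_0>0$, this proves Theorem 2.2(ii).

**Remark 3.3.** For $d=3$ and small $\varepsilon$, no control that is pointwise a multiple of $Q_*$ can melt $Q_*$, however large $t_f$ is. Indeed, then $Q=qQ_*/m_+$ with
$$q_t=\Delta q+\varepsilon^{-2}(aq+\beta q^2-cq^3).$$
On a ball $B_{L\varepsilon}\Subset\Omega$, minimize the energy among scalar functions with values in $[-1,m_+]$ and boundary value $-1$. The minimizer is a steady state, since the two bounds are a subsolution and a supersolution. Its energy is $O(L^2\varepsilon)$, whereas nonpositive functions have energy at least $L^3\varepsilon/C$. For large fixed $L$ it is therefore positive somewhere. By comparison, every physical $q$ stays above it.

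## 4. Twisted equilibria

For $d=3$ we use the reduction familiar from order reconstruction [1, 14]. Given an orthonormal frame $n_1,n_2,n_3$, write
$$Q=\operatorname{Re}u\,\frac{n_1\otimes n_1-n_2\otimes n_2}{\sqrt2}+\operatorname{Im}u\,\frac{n_1\otimes n_2+n_2\otimes n_1}{\sqrt2}+v\,\frac{3n_3\otimes n_3-\mathrm{Id}}{\sqrt6}.$$
With $r=|u|^2$, we have $|Q|^2=r+v^2$ and $\operatorname{tr}Q^3=(v^3-3rv)/\sqrt6$. This subspace is invariant under $\psi'$, and (2.1) becomes
$$\varepsilon^2(u_t-\Delta u)=F(|u|^2,v)\,u,\qquad\varepsilon^2(v_t-\Delta v)=G(|u|^2,v),\tag{4.1}$$
where
$$F=a-2\beta v-c(r+v^2),\qquad G=vF+\beta(3v^2-r).\tag{4.2}$$
For $d=2$, the tensor $Q$ consists of the first two terms. We then take $F=a-cr$ and $G=-v$, so that $v$ is a decoupled dummy variable.

Whenever $G(r,v)=0$ and $F(r,v)=k^2$, the pair $(\sqrt r\,e^{ikx_1/\varepsilon},v)$ is a steady state of (4.1). We call it the *twisted equilibrium* $(r,v,k)$. It satisfies $|Q|\le m_+$, because
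$$0\le rF+vG=-\psi'(Q):Q\le|Q|^2\big(a+\beta|Q|-c|Q|^2\big).$$
Define
$$D=F_rG_v-F_vG_r,\qquad D_\perp=rD,\qquad D_\parallel=rD+2k^2G_v.$$
We will be able to solve sideways across the wave vector when $D_\perp\ne0$, and along it when $D_\parallel\ne0$. For $d=2$ we have $D_\parallel=a-3k^2$, which vanishes at the Eckhaus instability threshold, while $D_\perp=a-k^2$ vanishes at melting. This is why we use both directions.

A *branch* is a path of twisted equilibria made of finitely many compact, analytically parametrized arcs, such that:

- on each arc, one of $D_\perp,D_\parallel$ has no zero;
- the path starts with $k=0$, and $r>0$ except at its final point;
- the last arc is parametrized by $r\in[0,r_0]$, and the path ends at $r=0$.

Both ends of a branch are constant tensors.

**Lemma 4.1.** *If $d=2$, one branch joins $Q_*$ to $0$. If $d=3$, two successive branches do so, in two different frames.*

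*Proof.* It suffices to find an analytic arc in $\{G=0\}$ such that:

- $F=0$, $r>0$, and $D\ne0$ at its first point;
- $r=0$, $F>0$, and $G_v\ne0$ at its last point;
- $r,F>0$ and $(D,G_v)\ne(0,0)$ in between.

Indeed, put $k=\sqrt F$. By the implicit function theorem, $k$ is an analytic parameter near the first point and $r$ is one near the last. The functions $D_\perp$ and $D_\parallel$ have no common zero, so compactness gives the required subdivision.

For $d=2$, take $v=0$ and let $r$ decrease from $a/c$ to $0$. Here $D=c$ and $G_v=-1$.

For $d=3$, (4.2) gives $D=-cF-2\beta(\beta+4cv)$ and
$$(\beta+cv)F=\beta c\,(m_++2v)(m_--2v)\quad\text{on }\{G=0\}.\tag{4.3}$$

*First branch.* Let $n_1$ be the director of $Q_*$, so that $Q_*$ has $u=\sqrt3m_+/2$ and $v=-m_+/2$. The function $G(r,\cdot)$ is strictly convex on $v\le0$, tends to $+\infty$ as $v\to-\infty$, and equals $-\beta r$ at $v=0$. It has a unique negative root $v(r)$, at which $G_v<0$. This remains true for $r=0$, with $v(0)=-m_-$.

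If $F(r,v(r))=0$, then (4.2) and (4.3) give $r=3v^2$ and $v=-m_+/2$. Since $F(0,-m_-)=3\beta m_->0$, it follows that $F>0$ for $0\le r<3m_+^2/4$. At the first point, $D=2\beta c(m_++m_-)\ne0$. This branch ends at the oblate uniaxial tensor with $u=0$ and $v=-m_-$.

*Second branch.* Choose a new frame in which the axis of that tensor is $n_2$. Its coordinates become $u=\sqrt3m_-/2$ and $v=m_-/2$. Let $v$ decrease to $0$ along
$$r=\frac{cv(m_+-v)(v+m_-)}{\beta+cv},$$
which solves $G=0$. By (4.3), $F>0$ after the first point. Hence $D<0$ throughout. At the last point $(0,0)$, we have $F=G_v=a$. ∎

## 5. Existence of melting controls

Our solutions depend only on $x_1,x_2,t$. For a small parameter $h$, set
$$(X_1,X_2)=\frac h\varepsilon(x_1,x_2),\qquad s=\frac{h^2}{\varepsilon^2}\,t,\qquad\mathcal L=\Delta-\partial_s.$$
Derivatives now refer to these variables, and (4.1) reads
$$h^2\mathcal Lu+Fu=0,\qquad h^2\mathcal Lv+G=0.\tag{5.1}$$
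A *transition* between two steady states is a family of smooth solutions of (5.1), defined for small $h$ on $\mathcal D\times\mathbb R$, where $\mathcal D$ is a disc about the origin **independent of $h$**. It must equal the first state for $s\le0$, equal the second for $s\ge1$, and satisfy
$$|Q|\le\tfrac12(1+m_+),\qquad h|\nabla Q|+h|Q_s|+h^2|\nabla Q_s|\le C.\tag{5.2}$$
The steady states may depend on $h$. We will join $Q_*$ to $0$ by a fixed number of transitions.

### 5.1. Function spaces

Let $(X,Y)$ be $(X_1,X_2)$ in either order, and let $0<\sigma\le\rho$. For a series $f=\sum f_{ij}(s)X^iY^j/(i!j!)$ with smooth real coefficients, define
$$\|f\|=\sum_{i,j,n\ge0}\sup_{s\in\mathbb R}|f^{(n)}_{ij}(s)|\,\frac{\rho^{i+2n}\sigma^j}{N!},\qquad N=i+j+2n.\tag{5.3}$$
Let $\mathcal A_{\rho,\sigma}$ be the resulting Banach space. Let $\mathcal A^\circ_{\rho,\sigma}$ be the closed subspace of series that vanish for $s\notin(0,1)$. For vectors, we take the largest norm of a component.

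We need two variants of this norm. The norm $\|\cdot\|_\mu$ is (5.3) with radii $(\mu\rho,\mu\sigma)$. Given $\Lambda\ge1$, the norm $\|\cdot\|_*$ is (5.3) with $N!$ replaced by $w_N=\prod_{l=1}^N\max\{l,\Lambda\}$. Finally, put
$$If=\int_0^Yf\,dY,\qquad A_1=I\partial_X,\qquad A_2=I^2\partial_s,\qquad\theta=\sigma/\rho.$$

**Lemma 5.1.**

*(a) $\|f\tilde f\|\le\|f\|\|\tilde f\|$, and $|f|\le\|f\|$ wherever $|X|/\rho+|Y|/\sigma\le1$.*

*(b) The operators $I,A_1,A_2$ have norms at most $\sigma,\theta,\theta^2$. Moreover, $\|I(f\partial\tilde f)\|\le\|f\|\|\tilde f\|$ for $\partial\in\{\partial_X,\partial_Y\}$.*

*(c) For $0<\mu'<\mu\le1$,*
$$\|\nabla f\|_{\mu'}\le\frac{\|f\|_\mu}{\sigma(\mu-\mu')},\qquad\|f_s\|_{\mu'}\le\frac{2\|f\|_\mu}{\sigma^2(\mu-\mu')^2}.$$

*(d) $\|f\|_*\le\|f\|\le e^\Lambda\|f\|_*$ and $\|f\tilde f\|_*\le\|f\|\|\tilde f\|_*$. With respect to $\|\cdot\|_*$, the operators $I,A_1,A_2$ have norms at most $\sigma/\Lambda,\theta,\theta^2$.*

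*Proof.* See Appendix A. ∎

By (a) and (c), the norm controls each derivative of $f$ on the disc of radius $\sigma/4$, uniformly in $s$.

### 5.2. Removing an exponentially small residual

The next lemma corrects an approximate solution without changing its initial or final state.

**Lemma 5.2.** *Fix $\rho,\sigma,\gamma,C_0>0$ with $\sigma\le\rho$. There is $\sigma'\in(0,\sigma]$ such that the following holds for all small $h$. Suppose the coefficients $g_\alpha\in(\mathcal A_{\rho,\sigma})^3$, $\alpha\in\mathbb N_0^9$, satisfy*
$$g_0\in(\mathcal A^\circ_{\rho,\sigma})^3,\qquad\|g_0\|\le e^{-\gamma/h},\qquad\sum_\alpha|\alpha|\,\|g_\alpha\|\le C_0.$$
*Then the system*
$$h^2\mathcal LV=\sum_\alpha g_\alpha\,(V,h\nabla V)^\alpha\tag{5.4}$$
*has a solution $V\in(\mathcal A^\circ_{\rho,\sigma'})^3$ of norm at most $e^{-\gamma/(2h)}$.*

*Proof.* We work with radii $(\rho,\sigma')$ and take $\Lambda=\gamma/(4h)$. Put $J=I/h$ and seek $V=J^2f$. Then (5.4) becomes
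$$f=(A_2-A_1^2)f+\sum_\alpha g_\alpha\,(J^2f,A_1Jf,Jf)^\alpha.\tag{5.5}$$
With respect to $\|\cdot\|_*$, the norm of $J$ is at most $4\sigma'/\gamma$. Choose $\sigma'$ so that
$$4\sigma'/\gamma\le1,\qquad2(\sigma'/\rho)^2+4C_0\sigma'/\gamma\le\tfrac12.$$

Consider the ball $\|f\|_*\le2e^{-\gamma/h}$ in $(\mathcal A^\circ_{\rho,\sigma'})^3$. On this ball, the arguments $J^2f$, $A_1Jf$, $Jf$ have ordinary norm at most $2e^{-3\gamma/(4h)}\le1$. Telescoping each monomial and using Lemma 5.1(d), we see that the right side of (5.5) is $\frac12$-Lipschitz for $\|\cdot\|_*$. It sends $0$ to $g_0$ and preserves vanishing for $s\notin(0,1)$. It therefore has a fixed point in the ball, and $\|V\|\le2e^{-3\gamma/(4h)}$. ∎

### 5.3. Parametrizing the arcs in time

A family of functions is *bounded in $G^2$* if $|f^{(n)}|\le C_1C_2^n(n!)^2$ for all $n$, with fixed constants. It *tends to zero in $G^2$* if one can let $C_1\to0$ with $C_2$ fixed. We use the standard fact that derivatives, products, and compositions of bounded families are bounded. A function of $s$ with these bounds has norm (5.3) at most $2C_1$ when $C_2\rho^2\le\frac12$.

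Fix a nondecreasing $g\in G^2(\mathbb R)$ with $g=0$ for $s\le0$ and $g=1$ for $s\ge1$.

**Lemma 5.3.** *Each arc of a branch admits paths $(r,\bar v,k)(s)$, depending on $h$, with the following properties. They are constant for $s\le0$ and for $s\ge1$, are bounded in $G^2$, have $r>0$, and satisfy $h^2r'/r\to0$ in $G^2$. They start at the first point of the arc. They end at its last point, except on the last arc, where they end with $r\le e^{-2/h}$.*

*Proof.* On every arc but the last, compose the parametrization with $g$. On the last arc, let
$$L=\tfrac32\log\tfrac1h,\qquad\ell(y)=\int_0^Le^{\xi y}\,d\xi,\qquad r(s)=r_0\exp\big(\ell(-1)-\ell(2g(s)-1)\big).$$
We have $r_0<1$, $0<\ell(-1)<1$, and $\ell(1)=(h^{-3/2}-1)/L$. Hence $r(1)\le e^{-2/h}$ for small $h$.

On $[-1,1]$,
$$h^2\ell^{(n)}\le h^2L^{n+1}e^L\le h^{1/2}Le^{2\sqrt L}(n!)^2.$$
Thus $h^2\ell\to0$ in $G^2$, and so $h^2r'/r\to0$ in $G^2$.

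It remains to bound $e^{-\ell}$ in $G^2$ uniformly in $L$. We claim that
$$0\le\ell^{(n)}(y)\le n!\,(2\ell(y))^{n+1}.\tag{5.6}$$
For $y\ge0$, this follows from $\ell^{(n)}\le L^n\ell$ and $L\le\ell$. For $y<0$, put $l=\min\{L,1/|y|\}$. Then $\ell^{(n)}\le n!\,l^{n+1}$ and $\ell\ge(1-e^{-1})l$, which proves the claim.

By (5.6), $|\ell(y+w)-\ell(y)|\le\ell(y)/2$ for complex $w$ with $|w|\le1/(10\ell(y))$. Cauchy's estimate gives
$$|(e^{-\ell})^{(n)}|\le n!\,(10\ell)^ne^{-\ell/2}\le20^n(n!)^2.$$
Hence $r$ is bounded in $G^2$. So are $\bar v$ and $k$, which are analytic functions of $r\in[0,r_0]$. ∎

### 5.4. Following an arc

**Proposition 5.4.** *The endpoints of each path in Lemma 5.3 are joined by a transition.*

*Proof.* **Step 1: Reformulation.** We seek
$$u=\sqrt{r(s)}\,\exp\Big(p+\frac ih\big(k(s)X_1+\phi\big)\Big),\qquad v=\bar v(s)+q,$$
with $\phi,p,q$ real and zero for $s\notin(0,1)$. Put $\mathbf k=k\nabla X_1$. Then (5.1) is equivalent to
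$$\mathcal L\phi+2\nabla p\cdot(\mathbf k+\nabla\phi)-k'X_1=0,\tag{5.7a}$$
$$h^2(\mathcal Lp+|\nabla p|^2)+F(re^{2p},\bar v+q)-|\mathbf k+\nabla\phi|^2-\frac{h^2r'}{2r}=0,\tag{5.7b}$$
$$h^2\mathcal Lq+G(re^{2p},\bar v+q)-h^2\bar v'=0.\tag{5.7c}$$
If $D_\perp$ has no zero on the arc, take $Y=X_2$. Otherwise take $Y=X_1$. The components $(k_X,k_Y)$ of $\mathbf k$ are $(k,0)$ in the first case and $(0,k)$ in the second.

Write $\phi=I\omega$, so that $\nabla\phi=(A_1\omega,\omega)$, and let $z=(\omega,p,q)$. The left side of (5.7a) is the $Y$-derivative of
$$H_1=\omega+2k_Yp+(A_1^2-A_2)\omega+2k_XA_1p+2I(p_XA_1\omega+p_Y\omega)-I(k'X_1).$$
Let $H_2,H_3$ be the left sides of (5.7b) and (5.7c). Since $F(r,\bar v)=k^2$ and $G(r,\bar v)=0$, we can write
$$H(z)=Mz+N_0(z)+h^2N_1(z),$$
where
$$M=\begin{pmatrix}1&2k_Y&0\\-2k_Y&2rF_r&F_v\\0&2rG_r&G_v\end{pmatrix},\qquad N_1(z)=\big(0,\ \mathcal Lp+|\nabla p|^2,\ \mathcal Lq\big).$$
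The remainder $N_0$ consists of the source
$$N_0(0)=-\big(I(k'X_1),\ h^2r'/(2r),\ h^2\bar v'\big),$$
of linear terms containing $A_1$ or $A_2$, and of terms at least quadratic in $z$.

The determinant $\det M=2rD+4k_Y^2G_v$ equals $2D_\perp$ in the first case and $2D_\parallel$ in the second. Hence $M^{-1}$ is analytic on the closed arc, including at $r=0$, and is bounded in $G^2$ as a function of $s$.

**Step 2: An exponentially accurate solution.** Fix $\rho\le1$ so small that $r,\bar v,\bar v',k,k',M,M^{-1}$ have bounded norms and $\|h^2r'/r\|\to0$. By Lemma 5.1(a) and (b), on the ball $\|z\|_\mu\le\delta\le1$ the map $M^{-1}N_0$ has Lipschitz constant at most $C(\theta+\delta)$. In addition,
$$\|M^{-1}N_0(0)\|_1\le C\theta+o(1).$$
Here $C$ is independent of $\theta$, $\delta$, and $\mu\le1$.

Fix a small $\delta$, and then $\theta$, so that the Lipschitz constant is at most $\frac14$ and $\|M^{-1}N_0(0)\|_1\le\delta/2$ for small $h$. Set $\Phi(z)=z-M^{-1}H(z)$. Applying Lemma 5.1(c) to $N_1$, we find a constant $C_3$ such that, on this ball,
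$$\|\Phi(z)-\Phi(\tilde z)\|_{\mu'}\le\Big(\frac14+\frac{C_3^2h^2}{(\mu-\mu')^2}\Big)\|z-\tilde z\|_\mu.$$

Define $z_0=0$, $z_{n+1}=\Phi(z_n)$, and $\mu_n=1-2nC_3h$. As long as $\mu_n\ge\frac12$, induction gives
$$\|z_{n+1}-z_n\|_{\mu_n}\le2^{-n-1}\delta,\qquad\|z_{n+1}\|_{\mu_n}\le\delta.$$
Stop at $n=\lfloor1/(4C_3h)\rfloor$ and take $z=z_n$. Then $\|z\|_{1/2}\le\delta$ and $\|H(z)\|_{1/2}\le C2^{-n}$. After differentiating $H_1$, the three residuals in (5.7) are at most $e^{-\gamma/h}$ in $\|\cdot\|_{1/4}$, for some fixed $\gamma>0$.

The source vanishes for $s\notin(0,1)$, and every operation is local in $s$. Hence $z$ and the residuals vanish there too.

**Step 3: An exact solution.** Replace $(\phi,p,q)$ by $(\phi+hV_1,\,p+V_2,\,q+V_3)$, and multiply (5.7a) by $h$. That equation becomes
$$h^2\mathcal LV_1+2h\nabla V_2\cdot(\mathbf k+\nabla\phi+h\nabla V_1)+2h\nabla p\cdot h\nabla V_1=-h\,\partial_YH_1(z).$$
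The other two equations express $h^2\mathcal LV_2$ and $h^2\mathcal LV_3$ as polynomials in $e^{2V_2}$, $V_3$, and $h\nabla V$. Apart from the residuals, all coefficients are polynomials in $\mathbf k,r,\bar v,e^{2p},q,\nabla\phi,h\nabla p$, and these are bounded in $\|\cdot\|_{1/4}$.

Expanding the exponentials gives a system of the form (5.4), with $g_0$ given by the residuals. Lemma 5.2 yields an exact solution on a disc independent of $h$.

Finally, we check (5.2). The corrected $\phi,p,q$ and their first two derivatives are bounded on a fixed disc. We have $|Q|\le m_++C\delta+o(1)$ with $C$ independent of $\delta$, so the first bound holds if $\delta$ was chosen small enough. The others follow by differentiating the formula for $u$. The factor $r'/\sqrt r$ that appears is bounded, because a nonnegative function on $\mathbb R$ satisfies $(r')^2\le2r\sup|r''|$. ∎

### 5.5. Completion of the construction

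*Proof of Theorem 2.1.* Proposition 5.4 takes us along a branch to a twisted equilibrium $P=(\sqrt r\,e^{ikX_1/h},v(r))$ with $r\le e^{-2/h}$. We need one more transition, from $P$ to the endpoint $P_\infty=(0,v(0))$.

Write (5.1) as $h^2\mathcal LW+f(W)=0$, where $f$ is a polynomial map of $\mathbb R^3$ with $f(P_\infty)=0$. Fix $\rho=\sigma$ so that $k\rho\le\frac14$ on the branch and $g,g'$ have finite norm. The functions $\cos(kX_1/h)$ and $\sin(kX_1/h)$ have norm at most $e^{k\rho/h}$. Therefore $\|P-P_\infty\|\le Ce^{-3/(4h)}$.

The interpolation $\tilde P=P_\infty+(1-g)(P-P_\infty)$ has residual
$$h^2g'(P-P_\infty)+f(\tilde P)-(1-g)f(P).$$
This vanishes for $s\notin(0,1)$ and has norm at most $e^{-1/(2h)}$ for small $h$. Lemma 5.2, applied to the equation for $W-\tilde P$, gives the transition.

By Lemma 4.1, a fixed number $n_0$ of transitions joins $Q_*$ to $0$. They concatenate smoothly, since each is smooth for $s\in\mathbb R$ and stationary outside $(0,1)$. All are defined on a common closed disc of some radius $\rho_0$, for all $h\le h_0$. These three constants depend only on $a,b,c,d$.

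Choose $h=\rho_0\varepsilon/R$, which is allowed when $\varepsilon/R$ is small. In the original variables the solution is defined on $\overline B_R$, and the total duration is $n_0R^2/\rho_0^2$. The stated bounds follow from (5.2). ∎

*Proof of Theorem 2.2(i).* Restrict this solution to $\Omega$ and set $U=Q+\eta^{-1}\partial_\nu Q$ on $\Gamma$. By uniqueness, $Q$ is the state of $U$. Theorem 2.1 gives
$$|U|\le\frac{1+m_+}2+\frac K{\eta\varepsilon},\qquad|U_t|\le\frac KR\Big(\frac1\varepsilon+\frac1{\eta\varepsilon^2}\Big),$$
and both assertions follow. ∎

Theorem 2.3 requires only that we first steer $Q_0$ to $Q_*$. This uses more standard arguments, which we give in Appendix B.

## 6. Consequences for optimal control

In this section $Q_0=Q_*$, $\Omega\subset B_R$, and $t_f>T_*:=KR^2$ is fixed. Let $\mathrm{Lip}_\varepsilon$ be the best Lipschitz constant of the map $U\mapsto Q$, from the physical controls in $\mathcal U$ to $C([0,t_f];L^2(\Omega))$. The Gronwall argument behind [19, Theorem 3.2] gives
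$$\mathrm{Lip}_\varepsilon\le\sqrt\eta\,e^{Ct_f/\varepsilon^2}.$$
For the Allen–Cahn equation with well-prepared data, such factors can often be replaced by powers of $1/\varepsilon$ [3]. Under boundary control this is impossible, even though the initial state is a global minimizer.

**Corollary 6.1.** *For small $\varepsilon$ and all $\eta>0$,*
$$\mathrm{Lip}_\varepsilon\ge C^{-1}\min\{\eta,1\}\,\varepsilon^4\exp\big(a(t_f-T_*)/\varepsilon^2\big).$$
*If $\eta\varepsilon\ge\eta_*$, the same bound holds for the restriction of the map to $\mathcal U_{\rm ad}$.*

*Proof.* Our melting control and its state vanish for $t\ge T_*$. Add $\delta(t-T_*)_+P$ to the control, where $P$ is a fixed unit tensor. For small $\delta$, the new control is physical, and it lies in $\mathcal U_{\rm ad}$ if the original one does. By [19, Theorem 5.1], the derivative of the state at $\delta=0$ is $\xi P$, where
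$$\xi_t=\Delta\xi+a\varepsilon^{-2}\xi,\qquad\partial_\nu\xi+\eta\xi=\eta(t-T_*),\qquad\xi(T_*)=0.$$

Let $(\lambda,\varphi)$ be the first Robin eigenpair, with $\varphi>0$ and $\|\varphi\|_{L^2}=1$. The Rayleigh quotient gives $\min\{\eta,1\}/C\le\lambda\le C$. Hence $\|\varphi\|_{L^4}\le C$, and interpolation gives $\|\varphi\|_{L^1}\ge1/C$. Since $\eta\int_\Gamma\varphi=\lambda\int_\Omega\varphi$, the moment $y=\int_\Omega\xi\varphi$ solves
$$y'=(a\varepsilon^{-2}-\lambda)\,y+\lambda\|\varphi\|_{L^1}(t-T_*).$$
Integrating and using $\|\xi(t_f)\|_{L^2}\ge y(t_f)$ proves the bound. ∎

We can also locate the regularization weight at which optimal controls begin to melt the sample.

**Corollary 6.2.** *Let $\eta=\eta_0/\varepsilon$ with $\eta_0\ge\eta_*$ fixed. For $\alpha=\alpha(\varepsilon)>0$, let $\bar U$ minimize*
$$\tfrac12\|Q(t_f)\|^2_{L^2(\Omega)}+\tfrac\alpha2\|U\|_{\mathcal U}^2$$
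*over $\mathcal U_{\rm ad}$, with state $\bar Q$. As $\varepsilon\to0$, $|\bar Q(t_f)|$ converges in $L^2(\Omega)$ to $0$ if $\alpha/\varepsilon^2\to0$, and to $m_+$ if $\alpha/\varepsilon^2\to\infty$.*

*Proof.* Minimizers exist by [19, Theorem 4.1]. Comparison with our melting control gives $\|\bar Q(t_f)\|_{L^2}^2\le C\alpha/\varepsilon^2$, which proves the first claim. Comparison with $U=Q_*$ gives $\|\bar U\|_{\mathcal U}\le C(1+\alpha^{-1/2})$. By (3.2),
$$\int_\Omega\psi(\bar Q(t_f))\le C\varepsilon(1+\alpha^{-1/2}).$$
The second claim follows, since $|\bar Q|\le1$ and $\psi$ vanishes only at ground states. ∎

## 7. Conclusions

From a uniform state and for small $\varepsilon$, the terminal constraint $Q=0$ proposed in [19] is feasible on every subset of $\Omega$ after a fixed multiple of the diffusion time. For a dense family of smooth arcs, this order of time cannot be improved. For those arcs the cost $1/(\eta\varepsilon^2)$ is also optimal when $\eta\varepsilon$ is bounded.

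These results describe what the model permits. The controls vary in time and on the spatial scale $\varepsilon$, and by Corollary 6.1 the melted state is extremely sensitive to them. We have not determined the best constant in the minimal time, nor whether the logarithm in Theorem 2.3 is needed. It also remains open whether the bound $|U|\le1$ allows melting in bounded time when $\eta\varepsilon\to0$. Unequal elastic constants would require a new analysis of the twisted branches.

## Appendix A. Proof of Lemma 5.1

For $\kappa=(i,j,n)$ and $\kappa'\le\kappa$, let $N$ and $N'$ be their weighted orders as in (5.3). Vandermonde's identity gives
$$\binom i{i'}\binom j{j'}\binom n{n'}\le\binom i{i'}\binom j{j'}\binom n{n'}^2\le\binom N{N'}.\tag{A.1}$$

(a) The product bound follows from Leibniz' rule and (A.1). The pointwise bound follows from $\binom{i+j}i(|X|/\rho)^i(|Y|/\sigma)^j\le1$.

(b) The operator $I$ raises $j$ and $N$ by one. The operator $A_1$ moves the coefficient at $(i+1,j,n)$ to $(i,j+1,n)$, and $A_2$ moves the one at $(i,j,n+1)$ to $(i,j+2,n)$. Both preserve $N$, and they multiply the weight by $\theta$ and $\theta^2$, respectively.

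A coefficient of $I(f\partial\tilde f)$ of order $N$ is a sum of products of coefficients of $f$ and $\tilde f$ of orders $N'$ and $N-N'$. By (A.1), the Leibniz factors are at most $\binom{N-1}{N'}\le\binom N{N'}$. The powers of the radii agree for $\partial_Y$ and gain a factor $\theta\le1$ for $\partial_X$.

(c) Apply term by term the binomial inequalities
$$N\mu'^{\,N-1}(\mu-\mu')\le\mu^N,\qquad\tbinom N2\mu'^{\,N-2}(\mu-\mu')^2\le\mu^N.$$

(d) With $l=\min\{N,\lfloor\Lambda\rfloor\}$, we have $1\le w_N/N!=\Lambda^l/l!\le e^\Lambda$. The product bound follows from (A.1) and
$$\binom N{N'}N'!=\frac{N!}{(N-N')!}\le\frac{w_N}{w_{N-N'}}.$$
The operator bounds follow as in (b), using $w_{N+1}\ge\Lambda w_N$. ∎

## Appendix B. Proof of Theorem 2.3

By translation and scaling, we may assume that $B_R$ is the unit ball about the origin.

**Step 1: Relaxation.** Solve (2.1) on $B_2$ with initial value $Q_0$ and Dirichlet value $Q_*$. The maximum principle gives $|Q|\le m_+$. Parabolic estimates on the scale $\varepsilon$ give $|\nabla Q|\le C/\varepsilon$ up to the boundary. The energy $E(t)$ on $B_2$ satisfies $E'=-\|Q_t\|_{L^2}^2$.

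Multiply (2.1) by $x\cdot\nabla Q$ and discard the nonnegative boundary term, as in Pohozaev's identity [15]. This gives
$$\frac{d-2}2\int|\nabla Q|^2+\frac d{\varepsilon^2}\int\psi(Q)\le2\|Q_t\|_{L^2}\sqrt{2E}.\tag{B.1}$$
If $d=3$, it follows that $E'\le-E/8$. Note also that $E_0\le C\varepsilon^{-2}$.

If $d=2$, there are two cases at each time. If $|Q|\le m_+/2$ somewhere, the gradient bound gives $\varepsilon^{-2}\int\psi\ge1/C$. Then (B.1) yields $\|Q_t\|_{L^2}^2\ge1/(CE)$.

Otherwise write $u=\varrho e^{i\vartheta}$, with $\vartheta=0$ on $\partial B_2$. Then
$$\varrho^2\vartheta_t=\operatorname{div}(\varrho^2\nabla\vartheta),\qquad\varrho_t=\Delta\varrho-\varrho|\nabla\vartheta|^2+c\varepsilon^{-2}\varrho(m_+^2-\varrho^2).$$
Testing the first equation with $\vartheta$ and using Poincaré's inequality gives $\|\nabla\vartheta\|_{L^2}\le C\|Q_t\|_{L^2}$. Testing the second with $m_+-\varrho$ then gives $E\le C\|Q_t\|^2_{L^2}$. In both cases, $E'\le-\min\{E,1/E\}/C$.

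Thus $E\le\varepsilon^{20}$ within the time stated in the theorem. The gradient bound and Poincaré's inequality give $\varepsilon^d\|Q-Q_*\|_\infty^{d+2}\le CE$. Hence $\|Q-Q_*\|_\infty\le\varepsilon^3$ for small $\varepsilon$.

**Step 2: Reaching $Q_*$ exactly.** We use the following case of [4, Theorem 3.1]. For $0<\tau\le1$, the Dirichlet heat equation on $B_2$ can be driven from $y_0$ to $0$ in time $\tau$ by a source that vanishes in $B_1$ and is bounded by $e^{C/\tau}\|y_0\|_{L^2}$.

The Hessian $\mathcal H=\psi''(Q_*)$ is symmetric and nonnegative. Multiplying the state and source by $e^{-t\mathcal H/\varepsilon^2}$ gives the same statement for the linearization of (2.1) at $Q_*$. The semigroup of this linearization is contractive in $L^\infty$.

Apply the resulting source to the nonlinear equation, starting at distance $\delta$ from $Q_*$ in $L^\infty$. The nonlinear remainder is $O(\varepsilon^{-2}|Q-Q_*|^2)$. By Duhamel's formula, there is $C_4>0$ such that, if $\varepsilon^{-2}e^{C_4/\tau}\delta\le1$, the distance stays below $\varepsilon^2$ and ends below $\varepsilon^{-2}e^{C_4/\tau}\delta^2$.

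We iterate with $\tau_n=(2/3)^n$, $n\ge0$; see [11] for such time iterations. For small $\varepsilon$, induction gives
$$\delta_n\le\varepsilon^2\exp\big(-2C_4(3/2)^n\big).$$
The state therefore equals $Q_*$ after three units of time.

Continued by $Q_*$, this state is a bounded solution of the unforced equation in $B_1$. It is thus smooth near $\overline\Omega$, with $|\nabla Q|\le C/\varepsilon$ and $|Q|\le m_++\varepsilon^2$. Append the trajectory of Theorem 2.1 and set $U=Q+\eta^{-1}\partial_\nu Q$. ∎

## References

1. F. Bisi, E. C. Gartland, R. Rosso, and E. G. Virga, *Order reconstruction in frustrated nematic twist cells*, Phys. Rev. E, 68 (2003), 021707.
2. J.-M. Coron and E. Trélat, *Global steady-state controllability of one-dimensional semilinear heat equations*, SIAM J. Control Optim., 43 (2004), pp. 549–569.
3. X. Feng and A. Prohl, *Numerical analysis of the Allen–Cahn equation and approximation for mean curvature flows*, Numer. Math., 94 (2003), pp. 33–65.
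4. E. Fernández-Cara and E. Zuazua, *Null and approximate controllability for weakly blowing up semilinear heat equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 17 (2000), pp. 583–616.
5. A. Friedman, *On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations*, J. Math. Mech., 7 (1958), pp. 43–59.
6. M. Ghisi and M. Gobbino, *An example of global classical solution for the Perona–Malik equation*, Comm. Partial Differential Equations, 36 (2011).
7. Y.-J. L. Guo and W. Littman, *Null boundary controllability for semilinear heat equations*, Appl. Math. Optim., 32 (1995), pp. 281–316.
8. T. Haas, B. de Rijk, and G. Schneider, *Validity of Whitham's modulation equations for dissipative systems with a conservation law*, arXiv:2101.04993.
9. C. Laurent and L. Rosier, *Exact controllability of nonlinear heat equations in spaces of analytic functions*, arXiv:1812.06637.
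10. P. Lissy and C. Moreau, *State-constrained controllability of linear reaction-diffusion systems*, arXiv:2011.04165.
11. F. Marbach, *Time-iteration methods for controllability*, arXiv:2602.19272.
12. I. Melbourne and G. Schneider, *Phase dynamics in the real Ginzburg–Landau equation*, Math. Nachr., 263/264 (2004), pp. 171–180.
13. A. I. Neishtadt, *The separation of motions in systems with rapidly rotating phase*, J. Appl. Math. Mech., 48 (1984), pp. 133–139.
14. P. Palffy-Muhoray, E. C. Gartland, and J. R. Kelly, *A new configurational transition in inhomogeneous nematics*, Liq. Cryst., 16 (1994), pp. 713–718.
15. S. I. Pohozaev, *Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$*, Soviet Math. Dokl., 6 (1965), pp. 1408–1411.
16. D. Pighin and E. Zuazua, *Controllability under positivity constraints of semilinear heat equations*, arXiv:1711.07678.
17. C. Pouchol, E. Trélat, and E. Zuazua, *Phase portrait control for 1D monostable and bistable reaction-diffusion equations*, arXiv:1805.10786.
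18. D. Ruiz-Balet and E. Zuazua, *Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations*, arXiv:1912.13066.
19. T. M. Surowiec and S. W. Walker, *Optimal control of the Landau–de Gennes model of nematic liquid crystals*, arXiv:2304.06421.
20. C. Wagschal, *Le problème de Goursat non linéaire*, J. Math. Pures Appl., 58 (1979), pp. 309–337.
21. Y. Xiao and C. Zhang, *Null controllability on measurable sets for the complex cubic Ginzburg–Landau equation*, arXiv:2609.29008.
22. *Controlling a nematic liquid crystal flow through its director field*, arXiv:2612.38575.
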